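# Instance-Optimal Approximate Matrix Multiplication over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known algorithms for approximate matrix multiplication (AMM) over sliding windows keep $O(\ell)$ timestamped rank-one snapshots per level and guarantee error $O(\|X_W\|_F\|Y_W\|_F/\ell)$. This is tight in the worst case, but it charges for every column, including columns whose contributions cancel. We show that a randomized algorithm can match the best summary of each window chosen in hindsight, up to a constant factor and an adjustable error floor. For spectral error, with a benchmark that includes a Frobenius tail term, we achieve this in the space and update time of the DS-COD algorithm. For Frobenius error, we match the best $\ell$ snapshots in polynomial time with a polylogarithmic space overhead. The main tool is an online version of the Eckart–Young theorem. With exponential time, we match the best $S$-bit summary in any format, including the memory of any competing algorithm. Finally, we prove that deterministic algorithms need $\Omega(m_xm_y)$ bits to match the best snapshots, and that our spectral algorithm is space-optimal up to the word size.

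## 1 Introduction

Many data analysis tasks use the product $XY^\top$ of two data matrices to measure how one set of features relates to another. When the data form a stream, often only the last $N$ column pairs matter. AMM over sliding windows asks for a small sketch of the product $X_WY_W^\top\in\mathbb R^{m_x\times m_y}$ of these pairs.

Yao, Chen and Chen [1] and Xian et al. [2] determined the worst-case cost of this problem up to the word size. Put $m=m_x+m_y$. Their algorithms reach spectral error $O(\|X_W\|_F\|Y_W\|_F/\ell)$ in $O(m\ell\Lambda)$ words, where $\Lambda$ is a logarithmic number of levels. The first paper also proposes a heuristic, aDS-COD, that adapts its threshold to the data.

The worst-case bound can be far above what a given window requires. Suppose the columns are unit vectors, different pairs are independent, and $x_t$ is only weakly correlated with $y_t$. The noise in the product then has size about $\sqrt N$, while the guaranteed error is $N/\ell$. A correlation can stand far above the noise and still fall below the guarantee.

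We ask whether one algorithm can be optimal on every window. Its competitor sees the whole window, has unlimited time, and picks the $\ell$ snapshots that best describe the product as the window expires. Call the competitor's error $\mathrm{OPT}$. Our algorithm reads each column once and does not know which future columns will cancel it. We show that it can nevertheless achieve error $O(\mathrm{OPT})$. Table 1 compares the guarantees.

**Table 1.** Error and space up to constants. Our error bounds hold down to a floor $\eta$, which enters $\Lambda$ logarithmically. We assume that $\ell$ and $S$ are at least logarithmic in the stream length.

| Method | Norm | Error | Space |
|---|---|---|---|
| DS-COD [1], SO-COD [2], AeroSketch [3] | spectral | $\lVert X_W\rVert_F\lVert Y_W\rVert_F/\ell$ | $m\ell\Lambda$ words |
| Theorem 1 | spectral | $\mathrm{OPT}_2$, never above the previous row | $m\ell\Lambda$ words |
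| Theorem 3 | Frobenius | $\mathrm{OPT}_F$ | $m\ell\Lambda\log^5(2\ell)$ words |
| Theorem 4 (exponential time) | Frobenius | best $S$-bit summary | $(S+m)\Lambda$ words |
| Theorem 5 (deterministic lower bound) | either | $\mathrm{OPT}$ | $m_xm_y$ bits |
| Theorem 6 (randomized lower bound) | either | $\mathrm{OPT}$ | $m\ell\Lambda$ bits |

The contributions are as follows.

- We give polynomial-time algorithms whose error is within a constant factor of the best snapshots for the current window. In the example above, the noise contributes $\sqrt N$ to the error instead of $N/\ell$.
- We prove an online Eckart–Young theorem. If $\ell$ rank-one changes suffice to follow a matrix sequence within Frobenius distance $\theta$, then $\ell\cdot\mathrm{poly}(\log\ell,1/\varepsilon)$ changes chosen online suffice for distance $(1+\varepsilon)\theta$.
- We show that in the Frobenius norm, maintaining a window costs at most logarithmic factors more space than compressing it offline. This holds input by input and for every summary format.
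- We prove that randomization is necessary, so no deterministic rule for adapting thresholds can give these guarantees in small space.

## 2 Related Work

**Streaming AMM.** Co-occurring Directions (COD) [8] extends Frequent Directions [9] to products. The sharper analysis of Luo et al. [10] subtracts the leading singular values of $XY^\top$ from $\|X\|_F\|Y\|_F$, which gains little when the product is small. Linear sketches do benefit from cancellation. For a single matrix, they recover a low-rank approximation with error comparable to the best one [11, 12] and can estimate that error [13]. Lemma 4 is a version of these results. Kamath, Price and Woodruff [24] separate deterministic from randomized algorithms for $\ell_2$ heavy hitters, a separation similar in spirit to Theorem 5.

**Sliding window methods.** Exponential histograms [7] and $\lambda$-snapshots [6] measure error against the total mass of the window. Braverman et al. [14] obtain relative error for covariance matrices, where updates cannot cancel. Persistent sketches [15] answer historical queries with error measured against norms of the data. Streaming histograms [16] compete with the best piecewise constant summary of a scalar sequence.

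**AMM over sliding windows.** Yao et al. [4] introduced the problem. DS-COD [1] and SO-COD [2] extend the snapshot dumping of Yin et al. [5] to it, and AeroSketch [3] reduces the update time. All of these have the worst-case guarantee in Table 1. We know of no earlier guarantee relative to the best summary of the window.

**Online tracking and learning.** Yi and Zhang [17] analyze tracking competitively, but charge one unit for replacing the entire estimate. We charge the rank of each change. Woodruff and Zhou [18] bound the recourse of low-rank approximation in the worst case.

The proof of Theorem 2 combines a perceptron-style mistake bound with regularized dual averaging [20]. Adding learners at dyadic time scales is an idea from dynamic regret [19]. Theorem 4 uses weighted majority [21] and sign sketches [22], and updates only after mistakes, as in [27]. Its analogue for a single vector is universal compressed sensing [23]. The term instance optimality comes from [26].

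## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle E,F\rangle=\operatorname{tr}(E^\top F)$. We also use
$$\|E\|_{(\ell)}=\max\{\|E\|_2,\ \|E\|_F/\sqrt\ell\}.$$
The rank-$\ell$ truncated SVD of $M$ is $[M]_\ell$. By the Eckart–Young theorem, it is a best rank-$\ell$ approximation in $\|\cdot\|_2$ and $\|\cdot\|_F$, hence also in $\|\cdot\|_{(\ell)}$.

The matrix $\operatorname{soft}_\lambda(M)$ is obtained by replacing each singular value $\sigma$ with $\max\{\sigma-\lambda,0\}$. The *cost* of a sequence $K_0=0,K_1,K_2,\dots$ is $\sum_t\operatorname{rank}(K_t-K_{t-1})$.

### 3.2 Problem Setup

Pairs $(x_t,y_t)$ with $\|x_t\|\|y_t\|\le R$ arrive for $t=1,\dots,n$. Zero pairs are allowed. The stream is independent of the algorithm's random choices. As in [1], upper bounds count real words and arithmetic operations, and lower bounds count bits.

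Let $P_t=\sum_{i\le t}x_iy_i^\top$. A *query* at time $T$ names $s\ge0$ with $T-N\le s\le T$ and asks for $P_T-P_s$. The choice $s=T-N$ gives $X_WY_W^\top$.

**Definition 3.1.** A snapshot is a triple $(a,b,\tau)$ of two vectors and a time. A list of snapshots estimates $P_T-P_t$ by $L_t=\sum_{\tau_i>t}a_ib_i^\top$. Define
$$\mathrm{OPT}_F(s,T)=\inf\max_{s\le t\le T}\|P_T-P_t-L_t\|_F,$$
where the infimum is over lists of at most $\ell$ snapshots with times in $(s,T]$. Define $\mathrm{OPT}_2(s,T)$ in the same way with $\|\cdot\|_{(\ell)}$.

These quantities depend only on the columns in $(s,T]$, and they do not increase with $s$.

The maximum over suffixes reflects what a sliding window algorithm must do: if the stream falls silent, every suffix becomes the window in turn. A benchmark based on the current product alone is unattainable. For $m_x=m_y=1$ the best rank-one error is zero, yet exact window sums need $\Omega(N)$ bits [7].

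**Lemma 1.** *Let $V=\sum_{s<t\le T}\|x_t\|\|y_t\|$. Then $\mathrm{OPT}_2\le V/\ell$ and $\mathrm{OPT}_F\le V/\sqrt\ell$.*

*Suppose also that the pairs are independent and $R=1$, and let $V_c=\sum_{s<t\le T}\|\mathbb E\,x_ty_t^\top\|_*$. Then for each query, with probability at least $0.99$,*
$$\mathrm{OPT}_2\le V_c/\ell+10\sqrt N,\qquad \mathrm{OPT}_F\le V_c/\sqrt\ell+10\sqrt N.$$

The proof is in Appendix A. By Cauchy–Schwarz, $V\le\|X_W\|_F\|Y_W\|_F$.

### 3.3 Co-occurring Directions

We use COD on matrix-valued updates. The COD sketch of size $r$ of $\Delta_1,\dots,\Delta_k$ starts from $H=0$. For each $i$, it adds $\Delta_i$ to $H$ and then replaces $H$ by $\operatorname{soft}_\sigma(H)$, where $\sigma=\sigma_r(H)$. Missing singular values count as zero.

**Lemma 2** ([8]). *The result has rank less than $r$ and satisfies $\|\sum_i\Delta_i-H\|_2\le\sum_i\|\Delta_i\|_*/r$. Also $\|H\|\le\sum_i\|\Delta_i\|$ in the Frobenius and nuclear norms.*

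*Proof.* Shrinking by $\sigma$ moves $H$ by $\sigma$ in spectral norm and lowers its nuclear norm by at least $r\sigma$. It increases no singular value. ∎

## 4 Methods

We first reduce windows to a problem in which nothing expires. We then solve that problem for each of three benchmarks.

### 4.1 Algorithm Description

A *tracker* with origin $o$ and tolerance $\theta$ follows $M_t=P_t-P_o$. At each time $t>o$ it either accepts or stops. Time $o$ counts as accepted.

- It is *$c$-sound* if, for every accepted time $t$, it can later produce $\widehat M_t$ with $\|M_t-\widehat M_t\|\le c\theta$.
- It is *complete* if it accepts all times up to $T$ whenever $\mathrm{OPT}(o,T)<\theta$.

Fix $0<\eta\le\theta_{\max}$ and put $\Lambda=2+\lfloor\log_2(\theta_{\max}/\eta)\rfloor$.

> **Algorithm 1: Windows from trackers**
>
> **Initialize.** For each level $\theta\in\{\eta,2\eta,\dots,2^{\Lambda-1}\eta\}$, start a tracker with origin $0$.
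>
> **Update at time $t$.** Give $(x_t,y_t)$ to the current tracker of each level. If it stops, it replaces that level's previous tracker. Store $(x_t,y_t)$ with it, and start a new tracker with origin $t$.
>
> **Query $s$ at time $T$.** Take the lowest level holding a tracker with origin at most $s$, or return $0$ if there is none. Let $o$ be its current origin. If $o\le s$, return $\widehat M_T-\widehat M_s$. Otherwise return $\widehat M_T+x_oy_o^\top+\widehat M'_{o-1}-\widehat M'_s$, where primes denote the previous tracker.

**Lemma 3.** *Suppose the trackers are complete and $c$-sound, with $c\ge1$. If $\mathrm{OPT}(s,T)\le\theta_{\max}$ or $\theta_{\max}=NR$, the query error is at most $6c\max\{\eta,\mathrm{OPT}(s,T)\}$.*

*Proof.* An answer from level $\theta$ has error at most $3c\theta$. Consider a level with $\theta>\mathrm{OPT}(s,T)$. If its current origin exceeds $s$, its previous tracker stopped by time $T$. By completeness, that tracker has origin less than $s$. So this level can answer, and the chosen level has $\theta\le\max\{\eta,2\,\mathrm{OPT}\}$.

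If no level has $\theta>\mathrm{OPT}$, then $\mathrm{OPT}>\theta_{\max}=NR$. In that case the answer of any level and the answer $0$ both meet the bound. ∎

Our first two trackers access $M_t$ through a linear sketch. Let $\Omega,\Gamma\in\mathbb R^{m_y\times64\ell}$ and $\Psi\in\mathbb R^{256\ell\times m_x}$ be independent standard Gaussian matrices. From $M\Omega$, $M\Gamma$ and $\Psi M$, compute
$$\widetilde M=M\Omega(\Psi M\Omega)^\dagger\Psi M,\qquad e(M)=\frac{\|(M-\widetilde M)\Gamma\|}{4\sqrt\ell}.$$

**Lemma 4.** *Let $(\|\cdot\|,\nu)$ be $(\|\cdot\|_2,\|\cdot\|_{(\ell)})$ or $(\|\cdot\|_F,\|\cdot\|_F)$. Let $0<\delta<1$ and $\ell\ge\ln(2n/\delta)$. With probability at least $1-\delta$, every matrix $M=P_t-P_o$ satisfies*
$$\|M-\widetilde M\|\le e(M)\le150\,\nu(M-[M]_\ell).$$

The proof is in Appendix B. We have not optimized any constants.

Lemma 4 approximates one matrix with $O(\ell)$ columns. Saving such an approximation at each of the competitor's $\ell$ change times would take $\ell^2$ columns. The remaining task is to record the whole history at about the cost of one matrix.

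### 4.2 Spectral Error

Here the dumping rule of [1, 5] suffices, provided it is applied to the tracking error. The usual analysis bounds the number of dumps by the mass of the stream. We bound it by the cost of the competitor.

**Lemma 5.** *Suppose $\|M_t-K_t\|_2\le\theta$ for all $t$, where $(K_t)$ has cost at most $\ell$. Start from $\widehat M=0$. At time $t$, while $\|M_t-\widehat M\|_2>10\theta$, add the top singular component of $M_t-\widehat M$ to $\widehat M$. This rule makes at most $4\ell$ dumps.*

**Theorem 1.** *Let $\ell\ge\ln(2n/\delta)$ and $\theta_{\max}=NR/\ell$. There is an algorithm that, with probability at least $1-\delta$, answers every query with matrices $A,B$ of $\ell$ columns satisfying*
$$\|P_T-P_s-AB^\top\|_2=O(\max\{\eta,\mathrm{OPT}_2(s,T)\}).$$
*It uses $O(m\ell\Lambda)$ words and $O((m\ell+\ell^3)\Lambda)$ amortized time per column.*

Both proofs are in Appendix C.

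### 4.3 Frobenius Error

In the Frobenius norm, small errors in many directions add up. A direction learned accurately enough at one time may need refinement later, when other directions compete for the same tolerance. The next theorem shows that these refinements cost only a polylogarithmic factor.

**Theorem 2 (online Eckart–Young).** *Given $\ell$, $\theta$ and $\varepsilon\in(0,1]$, a deterministic polynomial-time online algorithm does the following. Suppose $\|M_t-K_t\|_F\le\theta$ for all $t$, for some unknown sequence $(K_t)$ of cost at most $\ell$. The algorithm outputs a sequence with $\|M_t-\widehat M_t\|_F\le(1+\varepsilon)\theta$ for all $t$ and with cost*
$$O\big(\ell\,\varepsilon^{-4}\log^5(2\ell/\varepsilon)\big).$$
*If $\varepsilon=1$ and the inputs are given in factored form with rank $O(\ell)$, its working memory and entire output fit in $O(m\ell\log^5(2\ell))$ words.*

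The cost does not depend on the dimensions, the length of the sequence or the size of its entries.

The algorithm measures time by its own mistakes, which we call *rounds*. Approximating the increments over dyadic intervals of rounds gives a first estimate. Its error relative to the competitor is a sum of logarithmically many matrices, each of low rank and norm $O(\theta)$. We assign a learner to each of these unknown matrices. Every mistake shows that the learners together have regret, so there cannot be many mistakes. Batching and shrinking keep the rank of their changes small.

Scale so that $\theta=1$, and let $\rho$ bound the rank of the inputs. The parameters are:

- $h$, the least positive integer with $Q:=2^h\ge2^{18}\ell h^2/\varepsilon^3$;
- $\gamma$, the power of two in $(\varepsilon/(80h),\varepsilon/(40h)]$, and $p=\gamma^{-2}$;
- $g=\rho+2Q$ and $r=16gp$.

An integer $a\in[1,Q)$ with lowest set bit $2^j$ starts the *block* $I=[a,a+2^j)$ of *height* $j$. Write $a^-=a-2^j$.

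> **Algorithm 2: Frobenius tracking**
>
> Start with $\widehat M=M^{(0)}=0$. At time $t$, while $\|M_t-\widehat M\|_F>1+\varepsilon$, perform the next round $i=1,2,\dots$:
>
> 1. Set $M^{(i)}=M_t$ and $G_{i-1}=(M_t-\widehat M)/\|M_t-\widehat M\|_F$. Give up if $i=Q$.
> 2. Pass $G_{i-1}$ to the learner of every block containing $i-1$.
> 3. For the block $I$ starting at $i$, let $F_I$ be the shortest truncated SVD of $M^{(i)}-M^{(i^-)}$ with Frobenius error at most $2$. Give up if the ranks of the $F_I$ at this height sum to more than $\ell$.
> 4. Set $\widehat M=\sum_{I\ni i}(F_I+Z_I)$, where $Z_I$ is the current matrix of the learner of $I$.
>
> **Learner of $I$.** If $|I|<p$, keep $Z_I=0$. Otherwise split $I$ into $p$ equal consecutive batches. Let $H_b$ be the COD sketch of the matrices $(p/|I|)G_i$ in batch $b$. Let $U_b$ be the COD sketch of $\gamma H_1,\dots,\gamma H_b$, with $U_0=0$. Both sketches have size $r$. For indices in batch $b$, use $Z_I=\operatorname{soft}_\lambda(U_{b-1})$ with $\lambda=1/(\gamma\sqrt{\varepsilon|I|})$.

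**Theorem 3.** *Let $\ell\ge\ln(2n/\delta)$ and $\theta_{\max}=NR/\sqrt\ell$. There is a polynomial-time algorithm that, with probability at least $1-\delta$, answers every query with matrices $A,B$ of $\ell$ columns satisfying*
$$\|P_T-P_s-AB^\top\|_F=O(\max\{\eta,\mathrm{OPT}_F(s,T)\}).$$
*It uses $O(m\ell\Lambda\log^5(2\ell))$ words.*

Theorems 2 and 3 are proved in Appendix D.

### 4.4 Arbitrary Summaries

Some windows are better described by linear trends, periodic patterns or sparse matrices than by snapshots. A *format* is any map $\mathrm{Dec}(z,T,t)\in\mathbb R^{m_x\times m_y}$ with $z\in\{0,1\}^S$. Define
$$\mathrm{OPT}_{\mathrm{Dec}}(s,T)=\min_z\max_{s\le t\le T}\|P_T-P_t-\mathrm{Dec}(z,T,t)\|_F.$$

**Theorem 4.** *Let $\theta_{\max}=NR$. For every format there is an algorithm that, with probability at least $1-\delta$, answers every query with Frobenius error $O(\max\{\eta,\mathrm{OPT}_{\mathrm{Dec}}(s,T)\})$. It uses $O((S+m+\log(n\Lambda/\delta))\Lambda)$ words, plus the workspace needed to evaluate an entry of $\mathrm{Dec}$. Each answer is a signed sum of at most six decoded matrices and one rank-one matrix. The implied constants are absolute.*

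The proof is in Appendix E. The running time is exponential in $S$.

Every deterministic time-based algorithm $\mathcal A$ with $S$ bits of memory defines a format. For $t\ge T-N$, start $\mathcal A$ in state $z$ at time $T$, feed it $t+N-T$ zero pairs, and take its output. So, above the floor $\eta$, our error at time $T$ is within a constant factor of the largest error $\mathcal A$ would make as that same window expires.

We may also let $z$ contain the program of $\mathcal A$ and let $\mathrm{Dec}$ be a space-bounded interpreter with a time cutoff. A single algorithm then has this guarantee against all algorithms whose code and workspace fit in $S$ bits.

### 4.5 Sequence-based and Time-based Models

**Corollary 4.1.** *Suppose nonzero pairs satisfy $\|x_t\|\|y_t\|\ge1$, and let $\ell=1/\varepsilon$ with $\ln(2n/\delta)\le\ell\le N$. Theorem 1 gives error $O(\varepsilon\|X_W\|_F\|Y_W\|_F)$ in $O(\frac m\varepsilon\log 2R)$ words for sequence-based windows, and in $O(\frac m\varepsilon\log(2\varepsilon NR))$ words for time-based windows.*

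*Proof.* By Lemma 1 it suffices to have $\eta\le V/\ell$. In the sequence-based model, take $\eta=N/\ell$. In the time-based model, take $\eta=1$ and also keep the last $\ell+1$ nonzero pairs. A window with at most $\ell$ nonzero pairs is answered exactly, and every other window has $V\ge\ell$. ∎

These are the space bounds of [1]. The update time in Theorem 1 also matches the count in Appendix C of [1].

## 5 Lower Bound

The first bound shows that randomization is necessary. It applies even when the algorithm is judged in the spectral norm and its competitor in the Frobenius norm. It therefore covers the guarantees of both Theorems 1 and 3.

**Theorem 5.** *Let $C\ge1$ and $\ell\ge16C$. There is $N=O(C^2m_x^2m_y^2)$ with the following property. Suppose a deterministic algorithm approximates $P_N$ within spectral error $C\max\{1,\mathrm{OPT}_F(0,N)\}$ on all streams of unit vectors. Then it uses at least $m_xm_y/(2^{15}C^2)$ bits.*

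The second bound adapts the geometric block construction of [1, 5] to randomized algorithms.

**Theorem 6.** *Let $C\ge1$, $25C^2\le\ell\le\min\{m_x,m_y\}$, $\theta_{\max}=NR/\ell$ and $N\ge\ell\Lambda$. Suppose an algorithm has the error guarantee of Theorem 1 or Theorem 3, with constant $C$ and $\delta\le1/2$. Then it uses $\Omega(m\ell\Lambda/C^2)$ bits.*

The proofs are in Appendices F and G.

## 6 Conclusion

The error of sliding window AMM can be governed by how well the window can be summarized, rather than by its mass. This requires randomization, and for spectral error it needs asymptotically no more space than the worst-case guarantee.

Three questions remain. We do not know whether the term $\|E\|_F/\sqrt\ell$ can be removed from the spectral benchmark. We do not know the optimal overhead in Theorem 2. We also do not know which other formats admit a polynomial-time version of Theorem 4. Our results are theoretical, and we have not evaluated the algorithms experimentally.

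## A Proof of Lemma 1

Consider any matrices $\Delta_t$ with $\sum_t\|\Delta_t\|_*=V$. For $t=T,T-1,\dots,s+1$, add $\Delta_t$ to a residual $E$. Then remove each singular component of $E$ larger than $V/\ell$, and save it as a snapshot with time $t$.

Each removal lowers $\|E\|_*$ by more than $V/\ell$, so there are at most $\ell$ snapshots. The error on each suffix is the corresponding residual. It satisfies $\|E\|_2\le V/\ell$ and $\|E\|_F^2\le\|E\|_2\|E\|_*\le V^2/\ell$. Taking $\Delta_t=x_ty_t^\top$ proves the first claim.

For the second, take $\Delta_t=\mathbb E\,x_ty_t^\top$. The matrices $x_ty_t^\top-\Delta_t$ are independent and centered, with expected squared Frobenius norm at most $1$. By Kolmogorov's maximal inequality, all their suffix sums have Frobenius norm at most $10\sqrt N$ with probability at least $0.99$. Finally, $\|\cdot\|_{(\ell)}\le\|\cdot\|_F$. ∎

## B Proof of Lemma 4

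Let $G$ be an $a\times b$ standard Gaussian matrix and let $E$ be fixed. Each of the following standard bounds fails with probability at most $e^{-u^2/2}$:
$$\sigma_{\min}(G)\ge\sqrt b-\sqrt a-u\quad(a\le b),\qquad \|EG\|_2\le(\sqrt b+u)\|E\|_2+\|E\|_F,$$
$$\|EG\|_F\le(\sqrt b+u)\|E\|_F,\qquad\|EG\|_F\ge(\sqrt b-1-u)\|E\|_F.$$
The first is in [25]. The others follow from Gaussian concentration and the moment bounds in [12, Section 10]. The last also uses the Poincaré bound $\operatorname{Var}\|EG\|_F\le\|E\|_2^2$.

Take $u=3\sqrt\ell$. For $b\le256\ell$, the two upper bounds give
$$\nu(EG)\le20\sqrt\ell\,\nu(E).\tag{1}$$

Fix $M$ and write $M=L+E$ with $L=[M]_\ell$. Let the columns of $V$ be an orthonormal basis for the row space of $L$. Let those of $O$ be an orthonormal basis for the column space of $M\Omega$.

We have $\sigma_{\min}(V^\top\Omega)\ge4\sqrt\ell$, so $\Pi=\Omega(V^\top\Omega)^\dagger V^\top$ satisfies $L\Pi=L$. The columns of $M\Pi$ lie in the range of $O$. Hence
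$$F:=(I-OO^\top)M=(I-OO^\top)(E-E\Pi),$$
and (1) gives $\nu(F)\le6\nu(E)$.

Condition on $\Omega$. Then $\sigma_{\min}(\Psi O)\ge5\sqrt\ell$, so $\widetilde M=O(\Psi O)^\dagger\Psi M$ and
$$M-\widetilde M=F-O(\Psi O)^\dagger\Psi F.$$
Applying (1) to $(\Psi F)^\top$ gives $\nu(M-\widetilde M)\le5\nu(F)\le30\nu(E)$.

Condition also on $\Psi$. Applying (1) with $\Gamma$ gives $e(M)\le150\nu(E)$. The last Gaussian bound gives $e(M)\ge\|M-\widetilde M\|$. In the spectral case, apply it to the row $w^\top(M-\widetilde M)$, where $w$ is a top left singular vector.

We used at most nine events for each of at most $n^2$ pairs $o<t$. The failure probability is at most $9n^2e^{-4.5\ell}\le\delta$. Since all pairs are covered, the algorithm may choose origins that depend on the sketch. ∎

## C Proofs of Lemma 5 and Theorem 1

**Proof of Lemma 5.** Scale so that $\theta=1/6$. Put $D=K_t-\widehat M$ and
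$$\Phi(D)=\sum_i\frac{\sigma_i(D)^2}{1+\sigma_i(D)^2}=m_y-\operatorname{tr}(I+D^\top D)^{-1}.$$
The potential starts at zero and is nonnegative. A rank-one change from $D$ to $D'$ has $\sigma_{i+1}(D')\le\sigma_i(D)$, so it raises $\Phi$ by at most $1$. All changes of $K_t$ together therefore raise $\Phi$ by at most $\ell$. It suffices to show that each dump lowers $\Phi$ by at least $1/4$.

Let $E=M_t-K_t$, and let $\sigma uv^\top$ be the dumped component of $D+E$, so $\sigma>5/3$. After the dump, $D'=(I-uu^\top)D-uu^\top E$. Thus
$$D'^\top D'=D^\top D-ww^\top+zz^\top,\qquad w=D^\top u,\quad z=E^\top u.$$

Let $H=I+D^\top D$ and $J=(I+DD^\top)^{-1}$. Then $DH^{-1}D^\top=I-J$ and $DH^{-2}D^\top=J-J^2$. By the Sherman–Morrison formula, removing $ww^\top$ lowers the potential by
$$\frac{w^\top H^{-2}w}{1-w^\top H^{-1}w}=1-\frac{\|Ju\|^2}{u^\top Ju}.$$
Since $H-ww^\top\succeq I$, adding $zz^\top$ then raises it by at most $\|z\|^2\le1/36$.

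From $\sigma u=(D+E)v$ and $\|JD\|_2\le1/2$, we get $\|Ju\|\le2/(3\sigma)$. Also $\|w\|\le\sigma+1/6\le1.1\sigma$, and
$$u^\top Ju\ge\frac1{u^\top J^{-1}u}=\frac1{1+\|w\|^2}.$$
Therefore
$$\frac{\|Ju\|^2}{u^\top Ju}\le\frac49\left(\frac1{\sigma^2}+1.21\right)<0.7.$$
The net decrease exceeds $0.3-1/36>1/4$. ∎

**Proof of Theorem 1.** Assume the event of Lemma 4. The tracker maintains the linear sketch of $M_t$ and stops if $e(M_t)>300\theta$. Otherwise it gives $\widetilde M_t$ to the rule of Lemma 5, run with tolerance $302\theta$, and saves each dump with its time. It also stops if the number of dumps exceeds $4\ell$.

*Soundness.* At an accepted time, the error is at most $300\theta+3020\theta$.

*Completeness.* Suppose $\mathrm{OPT}_2(o,T)<\theta$, as witnessed by $(L_t)$. Put $K_t=L_o-L_t$. This sequence starts at zero and has cost at most $\ell$. For $o\le t\le T$,
$$M_t-K_t=(P_T-P_o-L_o)-(P_T-P_t-L_t),$$
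so $\|M_t-K_t\|_{(\ell)}\le2\theta$. As $\operatorname{rank}K_t\le\ell$, Lemma 4 gives $e(M_t)\le300\theta$ and $\|\widetilde M_t-K_t\|_2\le302\theta$. By Lemma 5, the tracker does not stop by time $T$.

*Output.* Lemmas 1 and 3 give an estimate $\widehat P$ with the required error. The matrix $P=P_T-P_s$ is within $\mathrm{OPT}_2$ of rank $\ell$. Hence
$$\|P-[\widehat P]_\ell\|_2\le2\|P-\widehat P\|_2+\mathrm{OPT}_2,$$
and we return factors of $[\widehat P]_\ell$.

*Space and time.* Each level stores $O(\ell)$ columns. Let $A',B'$ hold the current snapshots. Put $U=[M_t\Omega,\ M_t\Gamma,\ A']$ and $V=[(\Psi M_t)^\top,\ B']$. As in the quick check of [1], maintain the Gram matrices of $U$ and $V$. Also maintain $\Psi M_t\Omega$ and $\Psi M_t\Gamma$. An arrival or a dump updates all of these in $O(m\ell+\ell^2)$ time.

We can write $(M_t-\widetilde M_t)\Gamma=UC_1$ and $\widetilde M_t-A'B'^\top=UC_2V^\top$, where $C_1,C_2$ have dimensions $O(\ell)$. These two matrices and the required SVDs are computable from the maintained small matrices in $O(\ell^3)$ time. Expanding one singular pair takes $O(m\ell)$ time.

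Finally, apply Lemma 5 with $M_t$ itself as the competitor. It shows that a tracker makes at most $4j$ dumps on its first $j$ columns. This gives the amortized bound. ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The error bound holds as long as Algorithm 2 does not give up. We first bound its resources on every input. We then show that it does not give up when $(K_t)$ exists.

*Resources.* The minimality of $h$ gives $h=O(\log(2\ell/\varepsilon))$ and $Q=O(\ell h^2/\varepsilon^3)$. Also $p\le6400h^2/\varepsilon^2$.

Call a block *long* if $|I|\ge p$. For a long block, Lemma 2 gives $\|H_b\|_F\le1$ and $\|U_b\|_F\le1/\gamma$. So the matrix $Z_b=\operatorname{soft}_\lambda(U_{b-1})$ used in batch $b$ satisfies
$$\operatorname{rank}Z_b\le(\gamma\lambda)^{-2}=\varepsilon|I|,\qquad\|Z_b\|_*\le\sqrt g/\gamma.\tag{2}$$

An index lies in at most one block of each height. Hence $\operatorname{rank}\widehat M\le h\ell+Q\le2Q$. It follows that $\operatorname{rank}G_i\le g$ and $\|G_i\|_*\le\sqrt g$.

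The total rank of all matrices $F_I$ and $Z_b$ is at most
$$h\ell+hp\varepsilon Q=O(\ell h^5/\varepsilon^4).$$
Each enters and leaves $\widehat M$ at most once, which proves the cost bound.

Besides these matrices and the times of the rounds, we store two COD sketches for each of at most $h$ active blocks. We also store $M^{(a)}$ for the at most $h+1$ indices $a$ obtained by clearing low bits of the current round number. For $\varepsilon=1$ and $\rho=O(\ell)$, this is $O(\ell h^5)$ columns in total. All steps use sums and SVDs of factored matrices.

*Decomposing the competitor.* Let $K^{(i)}$ be the competitor at round $i$, with $K^{(0)}=0$. For the block $I$ starting at $a$, let $k_I$ be the cost the competitor incurs between rounds $a^-$ and $a$. At each height, $\sum_Ik_I\le\ell$.

The matrix $K^{(a)}-K^{(a^-)}$ has rank at most $k_I$ and lies within distance $2$ of $M^{(a)}-M^{(a^-)}$. So $\operatorname{rank}F_I\le k_I$, and step 3 never gives up. Put
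$$C_I=K^{(a)}-K^{(a^-)}-F_I.$$
Then
$$\|C_I\|_F\le4,\qquad\operatorname{rank}C_I\le2k_I,\qquad\|C_I\|_*\le6\sqrt{k_I}.\tag{3}$$

Let $\widehat M^{(i)}$ be the estimate after round $i$, with $\widehat M^{(0)}=0$. Let $Z_{I,i}$ be the learner's matrix used in it. The increments over blocks containing $i$ telescope along the binary expansion of $i$, so
$$K^{(i)}-\widehat M^{(i)}=\sum_{I\ni i}(C_I-Z_{I,i}).$$

Suppose round $Q$ is reached. Define $\mathrm{Reg}_I=\sum_{i\in I}\langle G_i,C_I-Z_{I,i}\rangle$. Then
$$\sum_{i=0}^{Q-1}\langle G_i,K^{(i)}-\widehat M^{(i)}\rangle=\sum_I\mathrm{Reg}_I.\tag{4}$$

*Mistakes force regret.* By the definition of a round,
$$\langle G_i,K^{(i+1)}-\widehat M^{(i)}\rangle\ge\|M^{(i+1)}-\widehat M^{(i)}\|_F-1>\varepsilon.$$
So the $i$th term on the left of (4) exceeds $\varepsilon$ unless $K^{(i+1)}\ne K^{(i)}$. There are at most $\ell$ such exceptions.

At an exception, either $i=0$ or time advanced after round $i$. In the latter case $\widehat M^{(i)}$ passed the test against $M^{(i)}$. Either way, $\|K^{(i)}-\widehat M^{(i)}\|_F\le3$. Thus
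$$\sum_I\mathrm{Reg}_I\ge\varepsilon Q-4\ell.\tag{5}$$

*Short blocks.* Here $\mathrm{Reg}_I\le4|I|$, and $\mathrm{Reg}_I=0$ if $k_I=0$. Their total is at most $4\ell\sum_{2^j<p}2^j\le4\ell p$.

*Long blocks.* Write $C=C_I$ and $\psi(U)=\frac12\|\operatorname{soft}_\lambda(U)\|_F^2$. This is half the squared distance from $U$ to the spectral ball of radius $\lambda$. The nearest point of that ball is $U-\operatorname{soft}_\lambda(U)$. Consequently,
$$\psi(U+H)\le\tfrac12\|\operatorname{soft}_\lambda(U)+H\|_F^2,\qquad \langle U,C\rangle\le\psi(U)+\tfrac12\|C\|_F^2+\lambda\|C\|_*.$$

A COD shrink does not increase $\psi$. So the first inequality gives $\psi(U_b)\le\psi(U_{b-1})+\gamma\langle H_b,Z_b\rangle+\gamma^2/2$. Summing over the $p$ batches,
$$\psi(U_p)\le\gamma\sum_b\langle H_b,Z_b\rangle+\tfrac12.$$

By Lemma 2, $\|H_b\|_*\le\sqrt g$, and therefore $\|\gamma\sum_bH_b-U_p\|_2\le\gamma/(16\sqrt g)$. Since $\|C\|_*\le6\sqrt g$, we get
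$$\gamma\sum_b\langle H_b,C\rangle\le\langle U_p,C\rangle+\tfrac12.$$
Combining these bounds with (3) gives
$$\gamma\sum_b\langle H_b,C-Z_b\rangle\le9+6\lambda\sqrt{k_I}.$$

Let $\bar G_b$ be the mean of the $G_i$ in batch $b$. Lemma 2 gives $\|\bar G_b-H_b\|_2\le\gamma^2/(16\sqrt g)$. By (2) and (3), $\|C-Z_b\|_*\le7\sqrt g/\gamma$. So replacing $H_b$ by $\bar G_b$ changes each inner product by at most $\gamma$. Each batch has $\gamma^2|I|$ indices, and hence
$$\mathrm{Reg}_I=\gamma^2|I|\sum_b\langle\bar G_b,C-Z_b\rangle\le10\gamma|I|+6\sqrt{k_I|I|/\varepsilon}.$$

*Conclusion.* Sum over blocks, using Cauchy–Schwarz at each height. With (5), this gives
$$\varepsilon Q\le8\ell p+10\gamma hQ+6h\sqrt{\ell Q/\varepsilon}.$$
By the choice of $Q$ and $\gamma$, each term on the right is at most $\varepsilon Q/4$. This is a contradiction, so round $Q$ is never reached. ∎

**Proof of Theorem 3.** Use the Frobenius case of Lemma 4. The tracker stops if $e(M_t)>300\theta$. Otherwise it gives $\widetilde M_t$ to Algorithm 2, run with tolerance $302\theta$, $\varepsilon=1$ and $\rho=64\ell$. It also stops if Algorithm 2 gives up.

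The error at accepted times is at most $904\theta$. Completeness follows as in Appendix C, with $\|\cdot\|_F$ in place of both norms and Theorem 2 in place of Lemma 5. The resource bounds above hold on every input. Apply Lemmas 1 and 3, and truncate the answer to rank $\ell$ as before. ∎

## E Proof of Theorem 4

We construct a sound and complete tracker with origin $o$ and tolerance $\theta$. A *hypothesis* is a pair $f=(z,T)$ with $o\le T\le n$. It predicts
$$f(t)=\mathrm{Dec}(z,T,o)-\mathrm{Dec}(z,T,\min\{t,T\}).$$
There are at most $J=2^S(n+1)$ hypotheses. If $\mathrm{OPT}_{\mathrm{Dec}}(o,T)<\theta$, some hypothesis $f^*$ has $\|f^*(t)-M_t\|_F\le2\theta$ throughout $[o,T]$.

*Tests.* Let $q$ be a sufficiently large constant times $S+\log(n\Lambda/\delta)$. Draw independent sign matrices $\Xi_1,\dots,\Xi_q$, each with four-wise independent entries. Each has a seed of $O(\log m)$ bits [22]. The tracker maintains the numbers $\langle\Xi_i,M_t\rangle$.

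Say that $f$ *fails* test $i$ at time $t$ if $|\langle\Xi_i,f(t)-M_t\rangle|>30\theta$. For fixed $E$, the variable $\langle\Xi_i,E\rangle$ has second moment $\|E\|_F^2$ and fourth moment at most $3\|E\|_F^4$.

By Chebyshev's inequality, a hypothesis within $2\theta$ of $M_t$ fails with probability at most $1/225$. By the Paley–Zygmund inequality, one farther than $60\theta$ fails with probability at least $3/16$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/2$, for all levels and all $o,t,f$:

- if $\|f(t)-M_t\|_F\le2\theta$, then $f$ fails at most $q/100$ tests;
- if $\|f(t)-M_t\|_F>60\theta$, then $f$ fails at least $q/8$ tests.

Condition on this event.

*The tracker.* It keeps records of the form $(t,i,\langle\Xi_i,M_t\rangle)$. A hypothesis that fails $k$ of the recorded tests has weight $2^{-k}$. A hypothesis is *suspect* at time $t$ if it fails at least $q/8$ of the tests at that time.

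While the suspects hold at least half the total weight, the tracker picks a fresh uniform $i$ and records test $i$. It stops on reaching $q$ records. If the loop ends first, it accepts $t$.

*Soundness.* For an accepted time $t>o$, recompute the weights from the records with time at most $t$. More than half the weight predicts within $60\theta$ of $M_t$.

Return any $f(t)$ such that more than half the weight predicts within $120\theta$ of it. Every non-suspect qualifies, so such an $f$ exists. The two majorities intersect, so $\|f(t)-M_t\|_F\le180\theta$.

*Completeness.* Fix $o$, $T$ and $f^*$ as above. Let $w$ be the total weight and $w^*$ the weight of $f^*$. The potential $\Phi=\ln(w/w^*)$ is nonnegative and starts at most $\ln J$.

Consider a record made by time $T$. In expectation, at least a $1/16$ fraction of the weight fails it, so $\ln w$ drops by at least $1/32$. The expected drop in $\ln w^*$ is at most $(\ln2)/100$. Hence $\Phi$ drops by at least $1/50$ in expectation, and it changes by at most $\ln 2$.

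So $\Phi+k/50$, where $k$ counts the records made by time $T$, is a supermartingale with increments bounded by $1$. Reaching $k=q$ requires it to rise by at least $q/50-\ln J\ge q/100$. By Azuma's inequality this has probability at most $e^{-q/20000}$.

For the analysis, assign separate coins to each possible origin and level. A union bound over $o$, $T$ and $\theta$ gives completeness with probability at least $1-\delta/2$.

*Space.* The counters, seeds and records take $O(q)$ words. Weights are recomputed by enumerating hypotheses, and their sums need $O(q)$ bits. Inner products and distances are evaluated entry by entry. Algorithm 1 adds one stored pair per level. Lemma 3 completes the proof. ∎

## F Proof of Theorem 5

We construct two input distributions with very different products on which the algorithm's output has the same law.

Let $d=m_xm_y$, $p=\lceil(224C)^2d\rceil$ and $N=pd$. The stream has $p$ blocks. Block $i$ presents a sign matrix $Z_i$ through the $d$ pairs $(e_a,Z_i(a,b)e_b)$. Let $\xi_i$ be the algorithm's state after block $i$, and suppose the state has $S$ bits.

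*The first distribution.* Under $\mathbb P$, all signs are independent and uniform. Put $\mu_i=\mathbb E[Z_i\mid\xi_{i-1},\xi_i]$. Summing over matrix positions $c$, Pinsker's inequality and independence give
$$\tfrac12\sum_c\mathbb E\,\mu_i(c)^2\le\sum_cI(Z_i(c);\xi_i\mid\xi_{i-1})\le I(Z_i;\xi_i\mid\xi_{i-1})\le S\ln2.$$
So we can fix a position $c$ with $\frac1p\sum_i\mathbb E\,\mu_i(c)^2\le\beta^2$, where $\beta^2=2S/d$.

*The second distribution.* Under $\mathbb P'$, given the past, draw $Z_i$ with density
$$1+\tfrac12\big(Z_i(c)-\mu_i(c)\big)$$
relative to the uniform law. Here $\mu_i$ is the function of $\xi_{i-1}$ and $Z_i$ defined above.

The density is nonnegative. Its mean is $1$ on each set of matrices that lead from a given state to a given next state. Therefore $(\xi_0,\dots,\xi_p)$ has the same law under $\mathbb P$ and $\mathbb P'$, and so does the output.

*The products.* Let $E_c$ be the matrix with a single $1$ at position $c$. Then
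$$\mathbb E'[Z_i\mid\text{past}]=\tfrac12E_c-\tfrac12V_i,\qquad V_i=\mathbb E[Z_i\,\mu_i(c)\mid\xi_{i-1}].$$
The entries of $Z_i$ are orthonormal under $\mathbb P$. Bessel's inequality therefore gives $\|V_i\|_F^2\le\mathbb E[\mu_i(c)^2\mid\xi_{i-1}]$.

The states have the same law under both distributions, so $\mathbb E'\sum_i\|V_i\|_F\le p\beta$. By Markov's inequality, $\frac12\sum_i\|V_i\|_F\le4p\beta$ with probability at least $7/8$.

The martingale differences $Z_i-\mathbb E'[Z_i\mid\text{past}]$ have expected squared norm at most $d$. By the maximal inequality, with probability at least $7/8$ all their prefix sums have norm at most $\sqrt{8pd}$. Their suffix sums then have norm at most $6\sqrt{pd}$. A partial block contributes at most $\sqrt d$.

So with $\mathbb P'$-probability at least $3/4$, every suffix with exactly $j$ whole blocks is within Frobenius distance $4p\beta+7\sqrt{pd}$ of $(j/2)E_c$. Rounding $j/2$ down to a multiple of $p/(2\ell)$ uses at most $\ell$ snapshots. On this event,
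$$\mathrm{OPT}_F(0,N)\le\alpha:=4p\beta+7\sqrt{pd}+\frac p{2\ell}.$$
Since $\alpha\ge1$, entry $c$ of the output is then at least $p/2-2C\alpha$.

Under $\mathbb P$, with probability at least $7/8$, every suffix has norm at most $7\sqrt{pd}\le\alpha$. Entry $c$ of the output is then at most $2C\alpha$.

*Conclusion.* If $\beta\le1/(128C)$, each of the three terms of $\alpha$ is at most $p/(32C)$, so $2C\alpha<p/4$. Entry $c$ of the output then exceeds $p/4$ with probability at least $3/4$ under $\mathbb P'$ and at most $1/8$ under $\mathbb P$. This contradicts the equality of the output laws. Hence $\beta>1/(128C)$, which gives $S>d/(2^{15}C^2)$. ∎

## G Proof of Theorem 6

Assume $m_y\ge m_x$, and let $k=\lfloor\ell/(25C^2)\rfloor$. By the Gilbert–Varshamov bound, there is a family $\mathcal Z\subseteq\{\pm m_y^{-1/2}\}^{k\times m_y}$ of size at least $e^{km_y/8}$ whose members pairwise differ in at least a quarter of their entries. Distinct members are at Frobenius distance at least $\sqrt k$, hence at spectral distance at least $1$.

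Put $w_j=3C\eta2^j$. For $j=\Lambda-1,\dots,0$, choose $Z_j\in\mathcal Z$ and present $w_jZ_j$, padded with zero rows. Each row is presented as $\lceil w_j/R\rceil$ equal pairs. Since $\sum_jw_j\le12CNR/\ell$, the number of pairs is at most $k\Lambda+12CkN/\ell\le N$.

The suffix that starts with block $j$ has mass $V\le2kw_j$. By Lemma 1, the guarantee of Theorem 1 gives spectral error below $w_j/2$ on this suffix. The guarantee of Theorem 3 gives Frobenius error below $w_j\sqrt k/2$. In either case, the answers at the final time determine $Z_0,Z_1,\dots,Z_{\Lambda-1}$ in turn.

Some fixed choice of the algorithm's coins succeeds on at least half of the $|\mathcal Z|^\Lambda$ inputs. These inputs must lead to distinct states. The memory is therefore at least $\Lambda\log_2|\mathcal Z|-1=\Omega(m\ell\Lambda/C^2)$ bits. ∎
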